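# Selecting DNN Models from Self-Selected QoE Ratings: Near-Tight Regret Under Stochastic Ordering

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that chooses deep neural network (DNN) models for edge devices can learn from users' quality-of-experience (QoE) ratings. However, whether a user answers may depend on the rating that the user would give. We determine the cost of this self-selection under two assumptions: each of $L$ rating levels is reported with an unknown probability of at least $p$, common to all devices and models; and models offered together have stochastically ordered ratings. Consider $n$ device-model pairs offered in arbitrary pools, with reports delayed by at most $d_{\rm m}$ rounds. For fixed $L$, $p\le1/2$ and a sufficiently long horizon $T$, the minimax regret is, up to logarithmic factors, $\sqrt{nT/p}+nd_{\rm m}$ if $L\le3$, and $\sqrt{nT}/p+\sqrt{T/p^{L-2}}+nd_{\rm m}$ if $L\ge4$. Thus square-root regret is attainable even though the mean QoE is not identifiable. Its price grows exponentially with the number of levels, but the factor $p^{2-L}$ does not multiply the number of models. The upper bound extends to kernel predictors that represent every rating probability.**

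***Index Terms*—Edge inference, quality of experience, bandit, missing feedback, lower bound**

## I. Introduction

The DNN model that best serves a phone or tablet depends on the device and on its users' preferences. Lu, Yang, Xu and Ren [1] proposed to learn this choice online. Their engine, Aquaman, asks for a numeric rating or a like/dislike, fits a QoE predictor to the answers, and selects models by an upper confidence bound. When every answer arrives within $d_{\rm m}$ rounds, they state a regret bound of $\tilde O(\tilde d\sqrt{Td_{\rm m}})$, where $\tilde d$ is an effective dimension.

Some users never answer. It is remarked in [1, Sec. IV-B], without proof, that missing feedback slows learning but preserves asymptotic optimality. This is natural when silence is unrelated to satisfaction: if everyone answers with probability $p$, the minimax regret for $n$ arms is $\tilde\Theta(\sqrt{nT/p})$ [2]. In rating systems, however, the decision to answer depends on the rating [3], [4].

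We therefore ask *how far the guarantee of [1] extends when users select themselves*. We assume that the probability of answering depends only on the rating, and that a better model shifts ratings upward. Neither assumption can simply be dropped. Under both, the answer depends on the number $L$ of rating levels, a parameter that plays no role in the analysis of [1].

Our contributions under these assumptions are as follows.

- We construct two models that force regret of order $\sqrt{T/p^{L-2}}$, for fixed $L\ge3$, $p\le1/2$ and $T\ge p^{-L}$. On the ten-point scale of the user study in [1], this is $\sqrt T/p^4$.
- We show that with four or more levels and a long horizon, searching among $n$ models costs $\sqrt{nT}/p$ rather than $\sqrt{nT/p}$.
- We give an algorithm, Arbiter, that matches both bounds up to logarithmic factors for fixed $L\ge4$, with an additive delay term. For $L\le3$, a simpler rule matches the rate for rating-independent silence.
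- We extend Arbiter to rating probabilities in a reproducing kernel Hilbert space (RKHS). The exponential term is not multiplied by the effective dimension.

## II. Motivation for Selection-Aware DNN Selection

Below, $P_x$ is the rating distribution of model $x$, and $s_j$ is the probability that rating $j$ is reported.

**Averaging the reports.** Take $P_a=(0,\frac12,\frac12)$, $P_b=(\frac12,0,\frac12)$ and $s=(\frac14,1,1)$. Model $a$ stochastically dominates $b$, and the true means are $2.5$ and $2$. The reported means are $2.5$ and $2.6$. A squared loss on received ratings, as used in [1], targets the reported means. Any learner with sublinear regret for that target has true regret $(\frac12-o(1))T$.

**Why two assumptions are needed.** Let $P_b=(0,1,0)$. The instance with $P_a=(\frac13,0,\frac23)$ and $s=(1,1,\frac12)$ produces the same observations as its mirror image, in which the other model is best. So without ordering, the minimax regret is linear.

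Now let the response probabilities depend on the model. The distributions $(\frac13,\frac23)$ and $(\frac23,\frac13)$ are ordered, yet they look identical under responses $(1,\frac12)$ and $(\frac12,1)$. The minimax regret is again linear.

**A five-star example.** Even under both assumptions, an improvement can closely resemble a deterioration. The table compares a new model with a baseline in two worlds.

| | New model is better | New model is worse |
|---|---|---|
| Change in ratings | $z(-p,p,-1,1,0)$ | $z(0,1,-1,p,-p)$ |
| Response $s$ | $(p,1,1,p,p)$ | $(p,p,1,1,p)$ |
| Change in reports | $z(-p^2,p,-1,p,0)$ | $z(0,p,-1,p,-p^2)$ |

The mean moves by $\pm(1+p)z$. The two worlds differ only by $p^2z$, at levels observed with probability of order $p$. Distinguishing them takes about $1/(p^3z^2)$ users. Section V makes this precise for every $L\ge 3$.

## III. Overview of Arbiter

**Initialization.** Arbiter lists candidate response vectors, one of which is within a factor of two of $s$ in every coordinate. Each candidate defines a score for reports. The correct candidate's expected score ranks the models correctly.

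**Online DNN selection.** For each incoming device, Arbiter narrows the model pool at successively finer resolutions. If a remaining model has an imprecise prediction, it is selected for exploration. Otherwise, a model that one candidate considers clearly inferior is discarded, unless another candidate objects.

**Candidate update.** An objection creates a dispute about two models, and Arbiter selects one of them at random. Disputes between the same two candidates are pooled over all devices and models until one candidate is refuted. This pooling is why the expensive test is not repeated for every model.

## IV. Formulation, Algorithm, and Analysis

### A. Problem Formulation

Let $\mathcal X$ be a set of device-model pairs, which we also call models. In round $t=1,\dots,T$, a finite nonempty pool $\mathcal A_t\subseteq\mathcal X$ is offered. It may depend on the past. The learner selects $x_t\in\mathcal A_t$, and a fresh user forms a rating $Y_t\sim P_{x_t}$ in $\{1,\dots,L\}$. With $h(x)=\sum_j jP_x(j)$, the regret is

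$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}h(x)-h(x_t)\Big).$$

Dividing by $L-1$ gives the normalization of [1].

**Assumption 1 (common response).** There is an unknown $s\in[p,1]^L$ such that, given the past, $x_t$ and $Y_t=j$, the rating is reported with probability $s_j$.

**Assumption 2 (ordering).** For any $a,b$ in a common pool, the numbers $\phi_k=P_a(Y>k)-P_b(Y>k)$, $1\le k<L$, are all nonnegative or all nonpositive.

Assumption 2 holds, for example, if the rating is a nondecreasing function of the model's quality plus user noise. The function and the noise law may be unknown and may depend on the device, but not on the model.

The outcome $O_t$ is $Y_t$ if the rating is reported, and $0$ otherwise. Reports arrive within $d_{\rm m}\ge1$ rounds, with delays that may depend on the rating. Hence $O_1,\dots,O_{t-d_{\rm m}}$ are known in round $t$. The learner knows $T$, $L$, $p$ and $d_{\rm m}$.

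### B. Preliminaries on Scores and Predictors

Put $q_x(j)=s_jP_x(j)$. For any score $\psi\in\mathbb R^L$, summation by parts gives

$$\langle\psi,q_a-q_b\rangle=\sum_{k=1}^{L-1}\phi_k\,(s_{k+1}\psi_{k+1}-s_k\psi_k),\qquad h(a)-h(b)=\sum_{k=1}^{L-1}\phi_k. \tag{1}$$

A *candidate* is a vector $\sigma\in(0,1]^L$ with entries in $\{p,2p,4p,\dots\}$. There are $N\le(1+\log_2(1/p))^L$ candidates. The *true candidate* $\sigma^*$ satisfies $\sigma_j^*\le s_j<2\sigma_j^*$ for all $j$. Define

$$\psi_j^\sigma=4^j/\sigma_j,\qquad g(x)=\langle\psi^{\sigma^*},q_x\rangle,\qquad B=4^{L+1}.$$

Since $s_j\psi_j^{\sigma^*}\in[4^j,2\cdot4^j)$, the increments of this sequence lie in $[1,B]$, and $0\le g\le B$. By (1), models in a common pool with $h(a)\ge h(b)$ satisfy

$$h(a)-h(b)\le g(a)-g(b)\le B\,(h(a)-h(b)). \tag{2}$$

A *$(\Lambda,\Lambda')$-predictor* computes estimates $\hat q_{t,x}\in\mathbb R^L$ and widths $w_t(x)$ from rounds up to $t-d_{\rm m}$. It must have two properties under every selection rule.

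- **(P1)** With probability at least $1-1/T$, we have $|\hat q_{t,x}(j)-q_x(j)|\le s_jw_t(x)$ for all $t,x,j$.
- **(P2)** For every $v\in(0,1]$, at most $\Lambda/(pv^2)+\Lambda'd_{\rm m}$ rounds have $w_t(x_t)>v$.

Appendix B constructs such predictors without knowledge of $s$. In round $t$, write $\hat D_\sigma(a,b)=\langle\psi^\sigma,\hat q_{t,a}-\hat q_{t,b}\rangle$. Under (P1),

$$\big|\hat D_{\sigma^*}(a,b)-(g(a)-g(b))\big|\le B\,(w_t(a)+w_t(b)). \tag{3}$$

### C. Algorithm for Online DNN Selection

Let $L\ge4$, and set

$$\ell=8\lceil\log_2(NBT)\rceil,\qquad \epsilon=\sqrt{\big(\Lambda p^{-2}+N^2\ell p^{2-L}\big)/T}.$$

The *resolutions* are those $\delta\in\{B,B/2,B/4,\dots\}$ with $\delta\ge\ell\epsilon$. There are at most $\ell/8$ of them, because $\epsilon\ge1/T$. For each resolution, put

$$\tau_\delta=\max\Big\{\epsilon,\frac{p\delta}{40B}\Big\}\le\frac\delta8,\qquad m_\delta=\Big\lceil\frac{600L^2B^3\ell\,p^{2-L}}{\delta\epsilon}\Big\rceil.$$

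Arbiter maintains a set of living candidates and, within a round, a set $A$ of active models. A *dispute* at resolution $\delta$ consists of $a,b\in A$ and living $\sigma,\sigma'$ such that $\hat D_\sigma(a,b)\ge\delta/2$ and one of the following holds.

- *Sign dispute:* $\hat D_{\sigma'}(a,b)\le-3\tau_\delta$.
- *Size dispute:* $\tau_\delta>\epsilon$ and $|\hat D_{\sigma'}(a,b)|<3\tau_\delta$.

Disputes are recorded in *files* indexed by $(\delta,\sigma,\sigma',\text{type})$, regardless of $a$ and $b$. Each file has a test score $\chi$ and thresholds $\mu_+>\mu_-$, given explicitly in Lemma A.1.

**Algorithm 1** Arbiter: round $t$ (initially all candidates are alive)

1. Run Algorithm 2 on any file whose $m_\delta$-th round was round $t-d_{\rm m}$. Set $A=\mathcal A_t$.
2. For each resolution $\delta$, in decreasing order:
   - (a) If some $x\in A$ has $Bw_t(x)>\tau_\delta$, select it and end the round.
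   - (b) Otherwise, if there is a dispute, take one and draw a uniform sign $\xi_t$. Select $a$ if $\xi_t=1$ and $b$ if $\xi_t=-1$. Add $t$ to the dispute's file and end the round.
   - (c) Otherwise, replace $A$ by $A'=\{b\in A:\hat D_\sigma(a,b)\le\delta\text{ for all }a\in A\text{ and all living }\sigma\}$.
3. Select any member of $A$.

**Algorithm 2** Deciding a file

1. Summing over its first $m=m_\delta$ rounds, compute $C_j=\sum_t\mathbf 1\{O_t=j\}$ and $\hat v_j=\frac2m\sum_t\xi_t\mathbf 1\{O_t=j\}$ for $1\le j\le L$.
2. If $C_j>4m\sigma_j$ for some $j$, delete $\sigma$ and stop.
3. If $C_j>4m\sigma'_j$ for some $j$, delete $\sigma'$ and stop.
4. Delete $\sigma'$ if $\langle\chi,\hat v\rangle\ge(\mu_++\mu_-)/2$. Otherwise delete $\sigma$.

### D. Theoretical Analysis

Let $R_T^*$ be the minimax regret over all instances with $|\mathcal X|=n$ that satisfy Assumptions 1 and 2. The worst case includes the pools and the delays. The symbols $\tilde O$ and $\tilde\Theta$ hide constants depending on $L$, and powers of logarithms of the parameters. The power of $\log(1/p)$ depends on $L$, as shown in (6).

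**Theorem IV.1.** *Fix $L\ge2$. For $n\ge2$, $p\le1/2$ and $T\ge\max\{n/p^4,\,p^{-L},\,nd_{\rm m}\}$,*

$$R_T^*=\begin{cases}\tilde\Theta\Big(\sqrt{nT/p}+nd_{\rm m}\Big),&L\le3,\\[2mm]\tilde\Theta\Big(\dfrac{\sqrt{nT}}{p}+\sqrt{\dfrac{T}{p^{L-2}}}+nd_{\rm m}\Big),&L\ge4.\end{cases}$$

*The upper bounds hold for every $T$. The lower bounds lose no logarithmic factor.*

The two statistical terms for $L\ge4$ have different causes. The first arises because the data may determine the *size* of a gap only up to a factor $1/p$. The second is the cost of determining its *sign*. This cost is present with only two models, and our lower bound is explicit in $L$.

**Theorem IV.2.** *Let $L\ge3$, $0<p<1$ and $T\ge p^{-L}$. For every algorithm, there is an instance satisfying Assumptions 1 and 2, with one fixed pool of two models and immediate reports, on which*

$$R_T\ge\frac{1-p}{88L}\sqrt{\frac{T}{p^{L-2}}}.$$

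Fix $p<1$ and take $L=\lfloor\log T/\log(1/p)\rfloor$. Then $p^{2-L}>p^3T$, so the regret is $\Omega(T/\log^2T)$ after normalizing QoE to $[0,1]$. Thus, even if every user answers with probability at least $0.99$, no bound $O(T^{1-c})$ with $c>0$ holds uniformly over rating scales.

The next result allows generalization across devices and models.

**Theorem IV.3.** *Fix $L\ge4$, and let Assumptions 1 and 2 hold on an arbitrary set $\mathcal X$. Suppose that each function $x\mapsto P_x(j)$ has norm at most $S$ in the RKHS of a known kernel bounded by one. Let $\gamma\ge1$ bound $\log\det(I+\mathbf K)$ for the Gram matrix $\mathbf K$ of every possible sequence of $T$ selections. Given $S$ and $\gamma$, Arbiter achieves*

$$R_T=\tilde O\Big(\frac{\sqrt{\gamma(\gamma+S^2)T}}{p}+\sqrt{\frac{T}{p^{L-2}}}+\gamma d_{\rm m}\Big).$$

For the normalized neural tangent kernel, $\gamma$ plays the role of $\tilde d$ in [1]. Unlike [1], we use kernel regression and require every rating probability, rather than only the mean, to be representable. We do not claim that the dependence on $\gamma$ in the first term is optimal.

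Section V proves the lower bounds, and the appendices prove the upper bounds.

### E. Practical Considerations

**Choice of scale.** For $L\le3$, self-selection costs no more in the worst case than random silence, up to logarithms. This requires that the decision to answer depend only on the displayed level. If it depends on a finer degree of satisfaction, a like/dislike button merely discards information, and the lower bounds for the finer scale still apply.

**Arrangement of pools.** The lower bound $\sqrt{nT}/p$ uses one large pool, while $nd_{\rm m}$ uses many small pools. A particular arrangement may admit smaller regret.

**Computational overhead.** Apart from the predictor, a round takes time polynomial in $N$, $L$, $\ell$ and $|\mathcal A_t|$. Both $N$ and our constants are exponential in $L$. Arbiter establishes the optimal exponents, and we make no empirical claim about it.

## V. Hard Instances

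### A. A Testing Lemma

For outcome laws $Q,Q'$ on $\{0,\dots,L\}$, we call $\sum_o(Q(o)-Q'(o))^2/Q'(o)$ their chi-square divergence. It is an upper bound on $\mathrm{KL}(Q\|Q')$.

**Lemma V.1.** *Consider instances $I_1,\dots,I_K$ with the fixed pool $\{1,\dots,K\}$ and immediate reports. Let $0<\Delta'\le\Delta$ and $\kappa>0$. Suppose that for each $k\ge2$:*

- *in $I_1$, model $k$ is worse than model 1 by at least $\Delta$;*
- *in $I_k$, model $k$ beats all others by at least $\Delta'$;*
- *the outcome laws in $I_1$ and $I_k$ differ only for model $k$, with chi-square divergence at most $\kappa$.*

*Then every algorithm has regret at least $\frac1{22}\min\{T\Delta',(K-1)\Delta/\kappa\}$ on one of these instances.*

*Proof.* Let $T_k$ count selections of $k$. If the regret in $I_1$ is below $(K-1)\Delta/\kappa$, some $k\ge2$ has $\mathbb E_1T_k\le1/\kappa$. By the chain rule, the KL divergence between the histories under $I_1$ and $I_k$ is at most one. The Bretagnolle–Huber inequality, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [5, Thm. 14.2], gives

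$$\mathbb P_1(T_k>T/2)+\mathbb P_k(T_k\le T/2)\ge1/(2e).$$

The two regrets therefore sum to at least $T\Delta'/(4e)$, and $8e<22$. □

### B. Hiding the Sign: Proof of Theorem IV.2

We build instances $+$ and $-$, in which model 2 is better and worse than model 1, respectively. They move probability across alternate thresholds of the scale. Let $c=\lfloor L/2\rfloor$, and put

$$z_0=z_L=0,\qquad z_k=z\,p^{1-\min(k,L-k)}\quad(1\le k<L).$$

Choose $z$ so that $z_{c+1}=\sqrt{p^{2-L}/T}/(4L)$. Since $T\ge p^{-L}$, for either parity of $L$ we have

$$\max_kz_k=z_c\le\frac{z_{c+1}}p\le\frac1{4L},\qquad z_cz_{c+1}=z^2p^{3-L}. \tag{4}$$

For a level $j$, let $j^-$ be the member of $\{j-1,j\}$ with the parity of $c$, and let $j^+$ be the other member.

**Responses and model 1.** Set $s_L^\pm=p$ and

$$s_j^\pm=\frac{\min(z_{j-1},z_j)}{z_{j^\pm}}\in\{p,1\}\quad(1<j<L),\qquad P_1^\pm(j)=\frac{\min(s_j^+,s_j^-)}{2L\,s_j^\pm}\quad(2\le j\le L).$$

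The masses $U^\pm=\sum_{j\ge2}P_1^\pm(j)$ are at most $1/2$, and their ratio lies in $[p,1/p]$. Complete the definition by

$$P_1^\pm(1)=1-U^\pm,\qquad s_1^\pm=p\,\frac{\max(1-U^+,1-U^-)}{1-U^\pm}.$$

Since $(1-pU)/(1-U)\le2-p$ for $0\le U\le1/2$, we have $p\le s_1^\pm\le p(2-p)\le1$. Model 1 has the same outcome law in both instances.

**Model 2.** Define

$$P_2^\pm(j)=P_1^\pm(j)+(-1)^{j-c}z_{j^\pm}.$$

By (4), $P_1^\pm(j)\ge2z_{j^\pm}$ at every level, so $P_2^\pm\ge P_1^\pm/2$.

In instance $+$, this moves mass $z_k$ up from $k$ to $k+1$ for every $k\not\equiv c\pmod2$. In instance $-$, it moves mass $z_k$ down from $k+1$ to $k$ for every $k\equiv c\pmod2$. Hence $P_2^\pm$ are distributions and Assumption 2 holds. Model 2 is better by at least $z_{c+1}$ in instance $+$, and worse by at least $z_c$ in instance $-$.

**Divergence.** At each interior level, $s_j^+z_{j^+}=s_j^-z_{j^-}$, so the two outcome laws of model 2 agree. At outcomes $1$, $L$ and $0$, they differ by at most $2pz$, $pz$ and $3pz$. These outcomes have probabilities at least $p/4$, $p/(4L)$ and $(1-p)/(4L)$. The chi-square divergence is thus at most

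$$pz^2\Big(16+4L+\frac{36Lp}{1-p}\Big)\le\kappa:=\frac{36Lpz^2}{1-p}.$$

Apply Lemma V.1 with $I_1$ the instance $-$, $\Delta=z_c$ and $\Delta'=z_{c+1}$. By (4),

$$T\Delta'=\frac{\sqrt{Tp^{2-L}}}{4L},\qquad\frac\Delta\kappa=\frac{1-p}{9}\sqrt{Tp^{2-L}}.$$

Since $4L\ge9$, the theorem follows. □

### C. Hiding the Size

Let $L\ge4$, $p\le1/2$ and $T\ge n/p^4$. We use four levels and give the others zero mass. Put $\Delta=\sqrt{n/T}/(8p^2)\le1/8$. Instance $I_1$ has

$$s=\Big(\frac{p(7-2p)}5,p,p,p\Big),\qquad P_1=\tfrac18(5,1,1,1),\qquad P_a=P_1+\Delta(0,1,-1,0)\quad(a\ge2).$$

For $2\le k\le n$, instance $I_k$ has $s'=(p,1,1,p)$, $P_1'=\frac18(7-2p,p,p,1)$, and

$$P_k'=P_1'+p\Delta(-1,1,-1,1),\qquad P_a'=P_1'+p\Delta(0,1,-1,0)\quad(a\ne1,k).$$

All these instances satisfy both assumptions. In $I_k$, model $k$ is best by $2p\Delta\le\Delta$.

Every model other than $k$ has the same outcome law in $I_1$ and $I_k$. For model $k$, the laws differ only at levels 1 and 4, by $p^2\Delta$ each. Under $I_k$, these outcomes have probabilities at least $p/2$ and $p/8$. Lemma V.1 with $\kappa=10p^3\Delta^2$ gives

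$$R_T^*\ge\frac1{22}\min\Big\{2Tp\Delta,\frac{n-1}{10p^3\Delta}\Big\}=\Omega\Big(\frac{\sqrt{nT}}p\Big).$$

### D. The Remaining Terms

These two constructions are standard. For $\sqrt{nT/p}$, use two levels, $s\equiv p$ and $\Delta=\frac14\sqrt{n/(pT)}$. Rating 2 has probability $\frac12$ for model 1 and $\frac12-\Delta$ for the others, except that it has probability $\frac12+\Delta$ for model $k$ in $I_k$, $k\ge2$. Apply Lemma V.1 with $\Delta'=\Delta$ and $\kappa=32p\Delta^2$.

For $nd_{\rm m}$, offer $\lfloor n/2\rfloor$ disjoint pools of two models, each for $d_{\rm m}$ consecutive rounds, with every delay equal to $d_{\rm m}$. In each pool, an independently and uniformly chosen model always receives rating 2, and the other always receives rating 1. No feedback about a pool arrives during its block, so the expected regret is at least $\lfloor n/2\rfloor d_{\rm m}/2$.

Taking the largest applicable bound proves the lower bounds of Theorem IV.1.

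## VI. Related Work

The closest bandit work is that of Mahrooghi et al. [2]. For outcome-dependent missingness, they prove a square-root regret bound using an observed mediator that satisfies completeness and condition-number assumptions. They allow arm-dependent responses, so their model does not contain ours, nor ours theirs. We use no mediator and obtain matching bounds without identifying the means. Guinet et al. [6] study censorship that does not depend on the realized reward.

Silence can also be viewed as an infinite reward-dependent delay [7]–[9]. Those guarantees rest on delay quantiles close to one, or on a similarly small bias from filling in missing rewards. They do not give sublinear minimax regret when a constant fraction of every rating level is missing.

Assumption 1 is the rating-dependent response model used in collaborative filtering [3]. In statistics, a variable that affects the outcome but not the response given the outcome can identify the outcome law under parametric or completeness conditions [10], [11]. Here the selected model is such a variable, but completeness may fail. Indeed, the instances of Section V-C, with model $k$ removed, have identical outcome laws and different means.

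Arbiter borrows layered elimination from Auer [12], and its pairwise tests follow the idea of tournaments in density estimation [13]. Additive delay penalties are known for generalized linear and linear bandits [14], [9]. The kernel predictor uses the martingale induction of [15], [16] and the determinant-doubling argument of [17]. To our knowledge, the dependence on $L$, the constructions in Sections V-B and V-C, and the matching test scores are new.

## VII. Conclusion

With a common rating-dependent response and stochastically ordered ratings, asymptotically optimal DNN selection survives missing feedback on every fixed scale, although averaging the reports can fail. We determined the long-horizon minimax regret up to logarithmic factors for each fixed $L$. Up to three levels, it equals the rate under random silence. Beyond three, each further level multiplies the worst-case regret of choosing between two models by order $p^{-1/2}$. The sharp constants in $L$, and the separate roles of the numbers of devices and models, remain open.

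## Appendix A: Regret of Arbiter

We use Freedman's inequality [18] in the following form. If martingale differences bounded in absolute value by $b$ have sum $Z$ and total conditional variance $V$, then for $v,y>0$,

$$\mathbb P\big(Z>\sqrt{2vy}+\tfrac23by,\ V\le v\big)\le e^{-y}.$$

For a file with candidates $\sigma,\sigma'$, put $u_j=\min(\sigma_j,\sigma_j')$.

**Lemma A.1.** *Each file has a score $\chi$ and thresholds $\mu_+>\mu_-$, computable from its index, such that*

$$\frac{\max_j\chi_j^2u_j}{(\mu_+-\mu_-)^2}\le\frac{B^3p^{2-L}}{\delta\epsilon}. \tag{5}$$

*Under (P1), every dispute in the file has $\langle\chi,q_a-q_b\rangle\ge\mu_+$ if $\sigma=\sigma^*$, and $\langle\chi,q_a-q_b\rangle\le\mu_-$ if $\sigma'=\sigma^*$.*

*Proof.* Write $\tau=\tau_\delta$. Step 2(a) did not apply, so the error in (3) is at most $2\tau\le\delta/4$. If $\sigma=\sigma^*$, this gives $g(a)-g(b)\ge\delta/4$.

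*Size disputes.* Take $\chi=\psi^\sigma$, $\mu_+=\delta/4$ and $\mu_-=\delta/8$. The case $\sigma=\sigma^*$ is settled above. If $\sigma'=\sigma^*$, then (2) and (3) give $|h(a)-h(b)|\le5\tau=p\delta/(8B)$. The increments of $s_j\chi_j$ are at most $B/p$ in absolute value, so (1) and Assumption 2 give $\langle\chi,q_a-q_b\rangle\le\delta/8$. The left side of (5) is at most $4B^2/(p\delta^2)$, which suffices because $\epsilon\le\delta$.

*Sign disputes.* Let $r=\lfloor(L-1)/2\rfloor$. Set $\chi_{r+1}=0$ and, for $1\le i\le r$,

$$\chi_{r+1-i}=-\frac{3(2/p)^{i-1}}{u_{r+1-i}},\qquad\chi_{L-r+i}=\frac{3(2/p)^{i-1}}{u_{L-r+i}}.$$

For odd $L$, this defines every coordinate, and we put $\alpha=\alpha'=1$. For even $L$, set

$$\chi_{r+2}=\frac1{\max(\sigma_{r+2},\sigma'_{r+2})},\qquad\alpha=\sigma_{r+2}\chi_{r+2},\qquad\alpha'=\sigma'_{r+2}\chi_{r+2}.$$

Then $\alpha,\alpha'\le1$ and $\alpha\alpha'\ge p$.

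Suppose that one of the two candidates is true, so that $1\le s_j/u_j\le1/p$. At the two levels indexed by $i$, we have

$$3(2/p)^{i-1}\le|s_j\chi_j|\le\tfrac32(2/p)^i.$$

For even $L$, the value $s_{r+2}\chi_{r+2}$ lies in $[\alpha,2]$ if $\sigma$ is true, and in $[\alpha',2]$ if $\sigma'$ is true. Therefore all increments of $s_j\chi_j$ are at least $\alpha$ if $\sigma$ is true, and at least $\alpha'$ if $\sigma'$ is true.

In the first case, (2) gives $h(a)-h(b)\ge\delta/(4B)$. In the second, $g(b)-g(a)\ge\tau\ge\epsilon$, so $h(b)-h(a)\ge\epsilon/B$. By (1), we may take $\mu_+=\alpha\delta/(4B)$ and $\mu_-=-\alpha'\epsilon/B$.

Finally, $(\mu_+-\mu_-)^2\ge\alpha\alpha'\delta\epsilon/B^2$ and $\max_j\chi_j^2u_j\le9\cdot4^{r-1}p^{1-2r}\le Bp^{1-2r}$. For both parities, $p^{1-2r}/(\alpha\alpha')\le p^{2-L}$. This proves (5). □

**Lemma A.2.** *With probability at least $1-2/T$, the inequalities in (P1) hold and $\sigma^*$ is never deleted.*

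*Proof.* Fix a file and a level $j$, and let $m=m_\delta$. Whether a round is among the file's first $m$ is determined before its sign and outcome are drawn. Over these rounds, let $Q_j$ be the sum of $(q_a(j)+q_b(j))/2$, and let $m\bar v_j$ be the sum of $q_a(j)-q_b(j)$.

Apply Freedman's inequality to the centered versions of $\pm\mathbf 1\{O_t=j\}$ and $\pm\xi_t\mathbf 1\{O_t=j\}$, with $b=2$, $y=\ell$ and $v\in\{1,\dots,T\}$. The total conditional variance is at most $Q_j$. For every completed file and every level, we obtain

$$\max\Big\{|C_j-Q_j|,\ \frac m2|\hat v_j-\bar v_j|\Big\}\le\sqrt{2Q_j\ell}+3\ell\le\frac{Q_j}2+4\ell.$$

There are at most $N^2\ell/4$ files, so the failure probability is at most $N^2\ell LTe^{-\ell}\le1/T$. Assume that these inequalities and those in (P1) hold, and consider a file involving $\sigma^*$.

Since $\delta\epsilon\le B^2$, we have $mp\ge4\ell$. Also $Q_j\le ms_j\le2m\sigma_j^*$. Hence $C_j\le\frac32Q_j+4\ell\le4m\sigma_j^*$, and steps 2 and 3 of Algorithm 2 do not delete $\sigma^*$.

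If step 4 is reached, then $C_j\le4mu_j$ for all $j$. Thus $Q_j\le2C_j+8\ell\le10mu_j$, and $|\hat v_j-\bar v_j|\le12\sqrt{u_j\ell/m}$. By (5) and the choice of $m$,

$$|\langle\chi,\hat v-\bar v\rangle|\le12L\sqrt{\frac\ell m\max_j\chi_j^2u_j}<\frac{\mu_+-\mu_-}2.$$

By Lemma A.1, step 4 deletes the other candidate. □

**Lemma A.3.** *In step 2(c), $A'$ is nonempty. On the event of Lemma A.2, $\max_{A'}g\ge\max_Ag-5\epsilon$.*

*Proof.* If no candidate is alive, then $A'=A$. Otherwise, let $M(a,b)$ be the maximum of $\hat D_\sigma(a,b)$ over living $\sigma$. Since there is no dispute, $M(a,b)\ge\delta/2$ implies:

1. $\hat D_{\sigma'}(a,b)\ge-3\epsilon$ for every living $\sigma'$;
2. $g(a)\ge g(b)-5\epsilon$, on the event of Lemma A.2.

Indeed, if $\tau_\delta=\epsilon$, these follow from the absence of a sign dispute and (3). If $\tau_\delta>\epsilon$, the absence of both types gives $\hat D_{\sigma'}(a,b)\ge3\tau_\delta$, and (3) gives $g(a)>g(b)$.

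Each $\hat D_\sigma$ is additive along paths. By the first implication,

$$M(b,b')\ge\delta/2\quad\Longrightarrow\quad M(a,b')\ge M(a,b)-3\epsilon.$$

For each living $\sigma$, fix a maximizer $a_\sigma$ of $\langle\psi^\sigma,\hat q_{t,x}\rangle$ over $x\in A$. Let $b_0$ maximize $g$ on $A$. While $b_i\notin A'$, choose a living $\sigma$ with $\hat D_\sigma(a_\sigma,b_i)>\delta$, and put $b_{i+1}=a_\sigma$.

We claim that for $0\le k\le\lceil\log_2N\rceil$,

$$M(b_j,b_i)\ge\delta-3k\epsilon\ge\delta/2\qquad\text{whenever }0<j-i\le2^k.$$

The second inequality holds because $k\le\ell/8$ and $\delta\ge\ell\epsilon$. The first follows by induction on $k$, splitting the path at its midpoint and using the preceding display.

Among $b_1,\dots,b_{N+1}$, two models would coincide, contradicting $M(b,b)=0$. So the path stops at some $b_j\in A'$ with $j\le N$. Either $j=0$ or $M(b_j,b_0)\ge\delta/2$, and the second implication finishes the proof. □

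**Summing the regret.** Work on the event of Lemma A.2. Initially, $g$ varies by at most $B$ on $A$. After step 2(c) at resolution $\delta$, it varies by at most $\delta+2\tau_\delta\le3(\delta/2)$.

By Lemma A.3, the maximum of $g$ on $A$ falls by at most $\ell\epsilon$ during a round. By (2), a selection at resolution $\delta$ therefore has regret at most $3\delta+\ell\epsilon\le4\delta$. A selection in step 3 has regret at most $4\ell\epsilon$.

We count uses of step 2(a) by (P2) with $v=\tau_\delta/B$. A file receives at most $m_\delta+d_{\rm m}$ rounds, because one of its candidates is then dead. The total regret on this event is at most

$$4\ell\epsilon T+\sum_\delta4\delta\Big[\frac{B^2\Lambda}{p\tau_\delta^2}+\Lambda'd_{\rm m}+2N^2(m_\delta+d_{\rm m})\Big].$$

The failure event contributes at most $2L$ in expectation. Using $\tau_\delta^2\ge\epsilon p\delta/(40B)$, $\sum_\delta\delta\le2B$ and the definition of $\epsilon$, we conclude that

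$$R_T\le C_L\left[\ell\sqrt{T\Big(\frac\Lambda{p^2}+\frac{N^2\ell}{p^{L-2}}\Big)}+(\Lambda'+N^2)\,d_{\rm m}\right], \tag{6}$$

where $C_L$ depends only on $L$.

## Appendix B: Proofs of the Upper Bounds in Theorems IV.1 and IV.3

**Finite sets, $L\ge4$.** Let $\ell_n=\ell+\log n$. Let $\hat q_{t,x}$ be the empirical frequencies over the $k$ selections of $x$ made by round $t-d_{\rm m}$. Put

$$w_t(x)=\sqrt{\frac{2\ell_n}{pk}}+\frac{\ell_n}{pk},$$

with $\hat q_{t,x}=0$ and infinite width if $k=0$. Freedman's inequality and a union bound over $x,j,k$ show that, with probability at least $1-1/T$,

$$|\hat q_{t,x}(j)-q_x(j)|\le\sqrt{2q_x(j)\ell_n/k}+\ell_n/k\le s_jw_t(x). \tag{7}$$

This is (P1).

For $v\le1$, the inequality $w_t(x)>v$ forces $k<8\ell_n/(pv^2)$. At the $i$-th selection of $x$, we have $k\ge i-d_{\rm m}$. So (P2) holds with $\Lambda=8n\ell_n$ and $\Lambda'=n$. Substituting in (6) gives the claimed bound.

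**Finite sets, $L\le3$.** It suffices to treat $L=3$, since a level may have zero mass. We use the same estimates. Define

$$J_j(x)=\Big\{q\in[0,1]:|\hat q_{t,x}(j)-q|\le\sqrt{2q\ell_n/k}+\ell_n/k\Big\},$$

with $J_j(x)=[0,1]$ if $k=0$. Under (7), this set contains $q_x(j)$. Each of its points is within $6s_jw_t(x)$ of $q_x(j)$, by the inequality $\sqrt{2q'y}\le\sqrt{2qy}+|q'-q|/2+y$ with $y=\ell_n/k$.

Say that $a$ *beats* $b$ if $J_3(a)$ lies strictly above $J_3(b)$, or $J_1(a)$ lies strictly below $J_1(b)$. Select the unbeaten model in the pool with the largest width, or any model if all are beaten.

Under (7), an optimal model $a$ is unbeaten, by Assumption 2. The selected model $b$ therefore has $w_t(a)\le w_t(b)$. Also,

$$q_b(1)-q_a(1)=s_1\phi_1,\qquad q_a(3)-q_b(3)=s_3\phi_2.$$

Since $a$ does not beat $b$, both $\phi_1$ and $\phi_2$ are at most $12w_t(b)$. The round's regret is thus at most $24\min\{1,w_t(b)\}$. By (P2),

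$$\sum_t\min\{1,w_t(x_t)\}\le\int_0^1\min\Big\{T,\frac\Lambda{pv^2}\Big\}dv+nd_{\rm m}\le2\sqrt{\frac{\Lambda T}p}+nd_{\rm m}.$$

The failure of (7) contributes at most 2 in expectation. This completes the proof of Theorem IV.1. □

**Kernels.** Write $P_x(j)=\langle\theta_j,\varphi(x)\rangle$ with $\|\theta_j\|\le S$ and $\|\varphi(x)\|\le1$. Let $f_i=\sqrt p\,\varphi(x_i)$ and $W_k=I+\sum_{i\le k}f_if_i^\top$. With $k=\max(t-d_{\rm m},0)$ and $\beta=6\sqrt{\gamma\ell}+2\ell$, define

$$\hat q_{t,x}(j)=\sqrt p\,\varphi(x)^\top W_k^{-1}\sum_{i\le k}f_i\mathbf 1\{O_i=j\},\qquad w_t(x)=(\beta+S)\|\varphi(x)\|_{W_k^{-1}}.$$

The numbers $\rho_i=\|f_i\|^2_{W_i^{-1}}=1-\det W_{i-1}/\det W_i$ satisfy $\rho_i\le p$ and $\sum_i\rho_i\le\log\det W_T\le\gamma$.

To prove (P1), fix $j$, and put

$$\zeta_i=\frac{\sqrt p}{s_j}\big(\mathbf 1\{O_i=j\}-q_{x_i}(j)\big),\qquad Z_k=\sum_{i\le k}\zeta_if_i,\qquad E_k=\|Z_k\|^2_{W_k^{-1}}.$$

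Given the past and $x_i$, the variable $\zeta_i$ has mean zero and variance $\nu_i\le1$. Moreover, $\zeta_i^2\rho_i\le1$. Since

$$\hat q_{t,x}(j)-q_x(j)=s_j\,\varphi(x)^\top W_k^{-1}(Z_k-\theta_j),$$

it suffices to show that $E_k\le\beta^2$ for all $k$.

Let $a_i=f_i^\top W_i^{-1}Z_{i-1}$. Then $a_i^2\le\rho_iE_{i-1}$ and $E_i\le E_{i-1}+2\zeta_ia_i+\zeta_i^2\rho_i$. The martingale differences

$$2\zeta_ia_i\mathbf 1\{E_{i-1}\le\beta^2\}+(\zeta_i^2-\nu_i)\rho_i$$

are bounded by $3\beta$ and have conditional variance at most $10\beta^2\rho_i$. By Freedman's inequality, all their partial sums, for all $j$, are at most $\beta(\sqrt{20\gamma\ell}+2\ell)$, except with probability $LTe^{-\ell}\le1/T$. On this event, induction on $k$ gives

$$E_k\le\gamma+\beta(\sqrt{20\gamma\ell}+2\ell)\le\beta^2.$$

To prove (P2), divide time into blocks of $d_{\rm m}$ rounds. Call a block *bad* if $\det W$ more than doubles over that block and the preceding one. There are at most $2\gamma/\log2\le3\gamma$ bad blocks.

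If $W\succeq W'\succeq I$ are finite-rank perturbations of $I$, then $W\preceq(\det W/\det W')W'$. Hence, outside bad blocks, $W_t\preceq2W_k$, and $w_t(x_t)^2\le2(\beta+S)^2\rho_t/p$. Summing over $t$ gives (P2) with $\Lambda=2\gamma(\beta+S)^2$ and $\Lambda'=3\gamma$. Substituting in (6) proves Theorem IV.3. □
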